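# A STABILITY RESULT FOR EVERYWHERE DEFINED OPERATORS OF TYPE QL

Claude

*Autonomous unpublished manuscript*

**Abstract**

An operator is of type ql if it maps each segment into the segment joining the images of its endpoints. Suppose that an operator defined on a whole real linear space, with values in a Banach space, has this property up to an error $\varepsilon$. We prove that it lies within $6\varepsilon$ of an operator of type ql, in any dimension and without continuity assumptions. For real-valued operators the bound is $\varepsilon$, and this is sharp. If the target has dimension at least two, the only closed convex domains with an estimate of this kind are affine subspaces and subsets of lines. As an application, variational-like inequalities whose kernel is approximately of type ql on the whole space are shown to be solvable up to a sharp, dimension-free error, under boundedness, continuity, closedness and coercivity hypotheses.

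2020 *Mathematics subject classification*: primary 39B82; secondary 47J20, 52A01.

*Keywords and phrases*: operator of type ql, Hyers–Ulam stability, variational-like inequality, KKM mapping.

## 1. Introduction and preliminaries

In a variational-like inequality, a notion due to Parida *et al.* [14], a kernel $\eta(y,x)$ plays the role of the direction $y-x$. Given a nonempty closed convex subset $K$ of a real Banach space $X$, a mapping $T:K\to 2^{X^*}$ with nonempty values and a kernel $\eta:X\times X\to X$, the problem reads as follows.

$$\text{Find } x\in K \text{ such that } F(x,y):=\sup_{x^*\in T(x)}\langle x^*,\eta(y,x)\rangle\ge 0 \text{ for all } y\in K. \tag{1.1}$$

Inoan [8] proved an existence theorem for (1.1) in which $\eta(\cdot,x)$ need not be affine, but only of type ql in the sense of László [11]. This is the case $\varepsilon=0$ of the next definition.

**Definition 1.1.** Let $D$ be a convex subset of a real linear space, $W$ a real Banach space and $\varepsilon\ge0$. An operator $f:D\to W$ is of *type $\varepsilon$-ql* if

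$$\operatorname{dist}\big(f(z),[f(x),f(y)]\big)\le\varepsilon\quad\text{for all } x,y\in D,\ z\in[x,y].$$

It is of *type ql* if this holds with $\varepsilon=0$.

The proof in [8] rests on the following property.

**Lemma 1.2** [11, Theorem 3.2]. *If $f:D\to W$ is of type ql and $A\subset D$ is finite, then $f(\operatorname{co}A)\subset\operatorname{co}f(A)$.*

Type ql requires a point to lie exactly on a segment, so an arbitrarily small perturbation can destroy it. We ask what remains when it holds only up to an error. Is the operator then close to one of type ql, and is (1.1) approximately solvable?

With an error, the induction behind Lemma 1.2 loses $\varepsilon\lceil\log_2 n\rceil$ on a set of $n$ points, which gives nothing in infinite dimensions. On general convex sets such a loss really occurs (Remark 3.3). However, the kernels of [8] are of type ql on all of $X$, although only their values on $K\times K$ enter (1.1). This feature is not needed in the exact existence theorem, but it decides the approximate problem. On a whole space both questions have affirmative answers with absolute constants (Theorem 2.1 and, under hypotheses modelled on those of [8], Theorem 3.1). Theorem 2.8 determines the closed convex domains on which the first answer remains valid.

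For $\varepsilon=0$, operators of type ql have been studied in connection with the fundamental theorem of projective geometry. Injective ones are treated in [1], those preserving open segments in [13], and arbitrary ones on planar convex sets in [9]. The case $\varepsilon=0$ of Theorem 2.1 is close to these results, and our contribution concerns $\varepsilon>0$. Here the closest work we know is that of Förg-Rob *et al.* [5], who obtained stability for real functions on an interval from a separation theorem. For approximately convex, affine or quasiconvex functions on $n$-dimensional convex sets, stability holds with constants depending on $n$ [7, 10, 12]. For convex and affine functions this dependence cannot be removed [3, 10].

We will use the distance formula

$$\operatorname{dist}(w,C)=\sup_{\ell\in W^*,\ \|\ell\|\le1}\Big(\ell(w)-\sup_C\ell\Big) \tag{1.2}$$

for a nonempty convex set $C\subset W$. We write $\ell f$ for $\ell\circ f$. If $f$ is of type $\varepsilon$-ql, then $\ell f$ is of type $\varepsilon\|\ell\|$-ql. The space $W$ is regarded as a subspace of $W^{**}$. Linear and affine operators are not assumed to be continuous.

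Two further known results are needed. The second is a version of the principle of Brézis *et al.* [2].

**Lemma 1.3** [6]. *Let $E$ and $W$ be Banach spaces and $f:E\to W$. If $f(x+y)-f(x)-f(y)$ is bounded on $E\times E$, then $A(x)=\lim_n2^{-n}f(2^nx)$ exists for every $x$, $A$ is additive and $f-A$ is bounded.*

**Lemma 1.4** ([4], see also [8, Lemma 1.6]). *Let $K$ be a nonempty convex set in a Hausdorff topological vector space. A mapping $\Gamma:K\to2^K$ satisfies $\bigcap_{z\in K}\Gamma(z)\ne\emptyset$ provided that:*

(i) *$\operatorname{co}A\subset\bigcup_{z\in A}\Gamma(z)$ for each finite $A\subset K$;*

(ii) *if $A\subset K$ is finite, $x,z\in\operatorname{co}A$ and $x\notin\Gamma(z)$, then $x\notin\operatorname{cl}(\Gamma(z')\cap\operatorname{co}A)$ for some $z'\in\operatorname{co}A$;*

(iii) *for $x,y\in K$, the set $\bigcap_{z\in[x,y]}\Gamma(z)$ and its closure have the same intersection with $[x,y]$;*

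(iv) *there are nonempty compact sets $B,D\subset K$, with $B$ convex, such that each $x\in K\setminus D$ lies outside $\Gamma(z)$ for some $z\in\operatorname{co}(B\cup\{x\})$.*

## 2. A stability result

**Theorem 2.1.** *Let $U$ be a real linear space, $W$ a real Banach space and $f:U\to W$ an operator of type $\varepsilon$-ql. Then there is an operator $g:U\to W$ of type ql such that*

$$\|f(x)-g(x)\|\le C\varepsilon\quad\text{for all }x\in U,$$

*where $C=6$ in general, $C=3$ if $W$ is reflexive, and $C=1$ if $W=\mathbb R$. Moreover, $g$ can be chosen either affine or of the form $g(x)=p+\gamma(x)d$, with $p,d\in W$ and $\gamma:U\to\mathbb R$ of type ql.*

We may assume that $U$ and $W$ are nonzero. The proof uses three lemmas. The first is a separation statement in the spirit of [5]. Its proof composes two homotheties with negative ratios into a translation, and such translations can be iterated without accumulating any error.

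**Lemma 2.2.** *Let $\alpha,\beta,\tau:U\to\mathbb R$ satisfy*

$$\alpha(z)\le\max\{\tau(x),\tau(y)\},\qquad \beta(z)\ge\min\{\tau(x),\tau(y)\} \tag{2.1}$$

*for all $x,y\in U$ and $z\in[x,y]$.*

(i) *If $U$ is finite-dimensional, there is a linear functional $\lambda\ne0$ on $U$ such that $\lambda(x)<\lambda(y)$ implies $\alpha(x)\le\beta(y)$.*

(ii) *In any dimension, there is a function $\gamma:U\to\mathbb R$ of type ql with $\alpha\le\gamma\le\beta$.*

**Proof.** Taking $x=y=z$ in (2.1) gives $\alpha\le\tau\le\beta$. Call a pair $(a,b)\in U\times U$ a *gap* if $\beta(a)<\alpha(b)$. We claim that, for every gap $(a,b)$ and every $\rho>1$,

$$\tau(x)<\alpha(b)\quad\text{implies}\quad\tau\big(x+\rho(a-b)\big)\le\beta(a). \tag{2.2}$$

Indeed, put

$$y=b+\frac{b-x}{\rho-1},\qquad z=a+(\rho-1)(a-y)=x+\rho(a-b).$$

Since $b\in[x,y]$, the first inequality in (2.1) forces $\tau(y)\ge\alpha(b)>\beta(a)$. Since $a\in[y,z]$, the second then forces $\tau(z)\le\beta(a)$.

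(i) Consider the convex cone generated by $0$ and the vectors $a-b$, where $(a,b)$ runs over the gaps. If this cone is not $U$, some $\lambda\ne0$ is nonpositive on it. Then every gap satisfies $\lambda(a)\le\lambda(b)$, which is the assertion.

Suppose that the cone equals $U$. Then there are gaps $(a_i,b_i)$, $1\le i\le m$, such that every vector is a nonnegative combination of the vectors $v_i=a_i-b_i$. Applying this to $-\sum_i v_i$ shows that $0$ is a combination with all coefficients positive. Hence every vector is a combination with all coefficients greater than $1$.

Choose $a_0$ among the $a_i$ with the least value of $\beta$, and $b_0$ among the $b_i$ with the greatest value of $\alpha$. Then

$$\beta(a_0)\le\beta(a_i)<\alpha(b_i)\le\alpha(b_0)\quad\text{for }1\le i\le m,$$

so $(a_0,b_0)$ is a gap. Put $v_0=a_0-b_0$ and write

$$b_0-a_0-2mv_0=\sum_{i=1}^m\rho_iv_i,\qquad\rho_i>1.$$

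Let $L=\{x\mid\tau(x)\le\beta(a_0)\}$. If $x\in L$, then (2.2) for $(a_i,b_i)$ gives $\tau(x+\rho_iv_i)\le\beta(a_i)<\alpha(b_0)$. Now (2.2) for $(a_0,b_0)$ gives $x+\rho_iv_i+2v_0\in L$. Starting from $a_0\in L$ and taking $i=1,\dots,m$ in turn, we reach $b_0\in L$. This contradicts $\tau(b_0)\ge\alpha(b_0)>\beta(a_0)$.

(ii) We show by induction on the dimension that every finite-dimensional affine subspace has a total order $\preceq$ with two properties: each point of $[x,y]$ lies between $x$ and $y$ in the order, and $x\preceq y$ implies $\alpha(x)\le\beta(y)$. For a point this is clear. In positive dimension, apply (i) after a translation. Order points first by the value of $\lambda$, and inside each level set of $\lambda$ use the order given by the induction hypothesis.

On such a subspace, the function $\gamma(y)=\sup_{x\preceq y}\alpha(x)$ satisfies $\alpha\le\gamma\le\beta$. It is nondecreasing for $\preceq$, and hence of type ql.

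Finally, each condition $\gamma(z)\in[\gamma(x),\gamma(y)]$, with $z\in[x,y]$, defines a closed subset of the compact space $\prod_{x\in U}[\alpha(x),\beta(x)]$. We have shown that any finitely many of these conditions can be met, so all of them can. □

**Lemma 2.3.** *Let $E\ne\{0\}$ be finite-dimensional and $f:E\to W$ of type $\varepsilon$-ql. Then one of the following holds:*

(a) *there is a linear operator $A:E\to W$ of rank at least two such that $\|f(x)-f(0)-Ax\|\le2\varepsilon$ for all $x\in E$;*

(b) *every finite subset of $f(E)$ lies within distance $2\varepsilon$ of some line in $W^{**}$.*

**Proof.** For $\ell\in W^*$, apply Lemma 2.2(i) with $\tau=\ell f$, $\alpha=\tau-\varepsilon\|\ell\|$ and $\beta=\tau+\varepsilon\|\ell\|$. We obtain, and fix, a linear functional $\lambda_\ell\ne0$ such that

$$\lambda_\ell(x)<\lambda_\ell(y)\quad\text{implies}\quad\ell f(x)\le\ell f(y)+2\varepsilon\|\ell\|. \tag{2.3}$$

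In particular, if $|\lambda_\ell(x)|<|\lambda_\ell(v)|$, then

$$\ell f(x)\le\max\{\ell f(v),\ell f(-v)\}+2\varepsilon\|\ell\|. \tag{2.4}$$

Let $\mathcal L$ be the set of those $\ell\in W^*$ for which $\ell f$ is unbounded. We distinguish three cases.

*Case 1: $\mathcal L$ is empty.* By the uniform boundedness principle, $f$ is bounded. Fix a finite set $Z\subset E$. For any finitely many $\ell$, some $v$ satisfies (2.4) for these $\ell$ and all $x\in Z$: take a large multiple of a vector outside the kernels of the $\lambda_\ell$. By weak* compactness, there are $P,Q\in W^{**}$ such that

$$\ell f(x)\le\max\{P(\ell),Q(\ell)\}+2\varepsilon\|\ell\|\quad\text{for all }\ell\in W^*,\ x\in Z.$$

The points within distance $2\varepsilon$ of $[P,Q]$ form a weakly* compact convex subset of $W^{**}$. By separation it contains $f(Z)$, so (b) holds.

*Case 2: $\mathcal L$ is nonempty and the $\lambda_\ell$, $\ell\in\mathcal L$, are all proportional.* Given a finite set $Z\subset E$, a single $v$ now satisfies (2.4) for all $\ell\in\mathcal L$ and $x\in Z$. The set $\mathcal L$ is dense in $W^*$, since it is the complement of a proper linear subspace. Hence (2.4) holds for all $\ell\in W^*$. By (1.2), $f(Z)$ lies within $2\varepsilon$ of $[f(v),f(-v)]$, and again (b) holds.

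*Case 3: there are $\ell_1,\ell_2\in\mathcal L$ such that $\lambda_{\ell_1}$ and $\lambda_{\ell_2}$ are linearly independent.* We prove (a) in three steps.

(i) We first show that, for any such pair, $\ell_1f-c\lambda_{\ell_1}$ is bounded for some $c>0$. Put $\ell_3=\ell_1+\ell_2$ and, for $j=1,2,3$,

$$\lambda_j=\lambda_{\ell_j},\qquad\varphi_j(s)=\sup\{\ell_jf(x)\mid\lambda_j(x)<s\}.$$

The functions $\varphi_j$ are nondecreasing and left-continuous. By (2.3) they are finite and

$$\varphi_j(\lambda_j(x))-2\varepsilon\|\ell_j\|\le\ell_jf(x)\le\varphi_j(s)\quad\text{for all }s>\lambda_j(x). \tag{2.5}$$

In particular, $\varphi_1$ and $\varphi_2$ are unbounded. Each $\varphi_j$ has at most countably many discontinuities. So there is a constant $c_0$ such that, outside a countable union of hyperplanes,

$$|\varphi_1(\lambda_1(x))+\varphi_2(\lambda_2(x))-\varphi_3(\lambda_3(x))|\le c_0.$$

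Since $\ker\lambda_1\cap\ker\lambda_2$ has codimension two, there is $w\in\ker\lambda_3$ with $(a,b):=(\lambda_1(w),\lambda_2(w))\ne(0,0)$. Fix $r\in\mathbb R$ and compare the last inequality at $x$ and at $x+rw$. This gives

$$|\varphi_1(s+ra)-\varphi_1(s)+\varphi_2(t+rb)-\varphi_2(t)|\le2c_0 \tag{2.6}$$

for a dense set of $(s,t)\in\mathbb R^2$, and then for all $(s,t)$ by left-continuity.

If $a=0$, then (2.6) would make $\varphi_2$ bounded. So $a\ne0$, and comparing (2.6) at $s$ and at $0$ yields

$$|\varphi_1(s+s')-\varphi_1(s)-\varphi_1(s')+\varphi_1(0)|\le4c_0\quad\text{for all }s,s'\in\mathbb R.$$

By Lemma 1.3, $\varphi_1$ is at bounded distance from a nondecreasing additive function, that is, from $s\mapsto cs$ with $c\ge0$. Here $c>0$ because $\varphi_1$ is unbounded. The assertion follows from (2.5).

(ii) For every $\ell\in\mathcal L$, the functional $\lambda_\ell$ is independent of $\lambda_1$ or of $\lambda_2$. By step (i), $\ell f$ is then at bounded distance from a linear functional, and the same is trivially true for $\ell\notin\mathcal L$. Thus $f(x+y)-f(x)-f(y)$ is weakly bounded, and hence bounded.

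Lemma 1.3 gives an additive $A:E\to W$ such that $h=f-A$ is bounded. Each $\ell A$ is additive and at bounded distance from a linear functional, so it equals that functional. Therefore $A$ is linear. Its rank is at least two, since $\ell_1A$ and $\ell_2A$ are positive multiples of $\lambda_1$ and $\lambda_2$.

(iii) It remains to estimate $h$. Let $A(y-x)\ne0$ and put $z_n=x+n(y-x)$. As $y\in[x,z_n]$, there are $t_n\in[0,1]$ with

$$\|f(y)-f(x)-t_n(f(z_n)-f(x))\|\le\varepsilon.$$

Since $f(z_n)-f(x)=nA(y-x)+O(1)$, the sequence $(nt_n)$ is bounded. Passing to a convergent subsequence, we find $\sigma\in\mathbb R$ such that

$$\|h(y)-h(x)-\sigma A(y-x)\|\le\varepsilon. \tag{2.7}$$

Let $\|\ell\|\le1$ and $x\in E$. Because $A$ has rank at least two, there is $v$ with $Av\ne0$ and $\ell(Av)=0$. Apply (2.7) with $y=nv$ for large $n$. The corresponding numbers $\sigma_n$ tend to $0$, since $h$ is bounded, and

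$$|\ell h(nv)-\ell h(x)|\le\varepsilon+|\sigma_n|\,|\ell(Ax)|=\varepsilon+o(1).$$

The same estimate holds with $0$ in place of $x$. Hence $|\ell h(x)-\ell h(0)|\le2\varepsilon$, which proves (a). □

**Lemma 2.4.** *Let $R\subset W$ be nonempty and $\rho\ge0$. Suppose that every finite subset of $R$ lies within $\rho$ of some line in $W^{**}$. Then $R$ lies within $\rho$ of a line in $W^{**}$, and within $5\rho/2$ of a line in $W$.*

**Proof.** Suppose first that $R$ is bounded. Then every finite subset of $R$ lies within $\rho$ of a segment $[P,Q]$ with endpoints in a fixed closed ball of $W^{**}$. For $w\in R$, the condition $\operatorname{dist}(w,[P,Q])\le\rho$ is weakly* closed in $(P,Q)$. By compactness, one segment works for all $w\in R$.

If $R$ is unbounded, fix $w_0,w_1\in R$ with $\|w_1-w_0\|\ge2\rho+1$. A line which works for a finite set containing $w_0$ and $w_1$ passes through points $P,Q$ with $\|P-w_0\|\le\rho$ and $\|Q-w_1\|\le\rho$. As $\|Q-P\|\ge1$, each $w$ in this finite set satisfies

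$$\|w-P-t(Q-P)\|\le\rho\quad\text{for some $t$ with }|t|\le\|w-w_0\|+2\rho.$$

These conditions on $(P,Q)$ are again weakly* closed, and compactness proves the first assertion.

Write the line as $P+\mathbb Rd$. Its points within $\rho$ of $R$ have parameters in the closed interval $J=\{t\mid\operatorname{dist}(P+td,W)\le\rho\}$. If $J$ is unbounded, passing to $W^{**}/W$ shows that $d\in W$ and $\operatorname{dist}(P,W)\le\rho$. We then replace $P$ by a point of $W$ at distance at most $3\rho/2$. If $J$ is bounded, we replace both endpoints of $P+Jd$ in this way. In either case $P+Jd$ lies within $3\rho/2$ of a line in $W$. □

**Proof of Theorem 2.1.** For $W=\mathbb R$, apply Lemma 2.2(ii) with $\tau=f$, $\alpha=f-\varepsilon$ and $\beta=f+\varepsilon$.

For general $W$, suppose first that alternative (a) of Lemma 2.3 holds on some finite-dimensional subspace $E\subset U$. Then $f(E)$ is not within bounded distance of any line in $W^{**}$. By Lemma 2.4, alternative (b) fails on every finite-dimensional subspace $E'\supset E$, so (a) holds there. The resulting linear operators are compatible, since each is given by $Ax=\lim_nf(nx)/n$. They define a linear operator $A:U\to W$, and the affine operator $g=f(0)+A$ is within $2\varepsilon$ of $f$.

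Otherwise (b) holds on every nonzero finite-dimensional subspace. By Lemma 2.4, $f(U)$ lies within distance $r$ of a line $p+\mathbb Rd\subset W$, $d\ne0$, where $r=5\varepsilon$ in general and $r=2\varepsilon$ if $W$ is reflexive. Choose $\tau(x)$ with $\|f(x)-p-\tau(x)d\|\le r$, and define $\alpha\le\beta$ by

$$[\alpha(x),\beta(x)]=\{t\in\mathbb R\mid\|f(x)-p-td\|\le r+\varepsilon\}.$$

If $z\in[x,y]$, then $f(z)$ is within $\varepsilon$ of $(1-s)f(x)+sf(y)$ for some $s\in[0,1]$. Hence $(1-s)\tau(x)+s\tau(y)\in[\alpha(z),\beta(z)]$, which gives (2.1). With $\gamma$ from Lemma 2.2(ii), the operator $g=p+\gamma d$ is of type ql and within $r+\varepsilon$ of $f$. □

On a whole space, Lemma 1.2 therefore holds with an error independent of the number of points.

**Corollary 2.5.** *Let $f:U\to W$ be of type $\varepsilon$-ql. If $A\subset U$ is finite and $x\in\operatorname{co}A$, then $\operatorname{dist}(f(x),\operatorname{co}f(A))\le2\varepsilon$.*

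**Proof.** For $\|\ell\|\le1$, Theorem 2.1 gives a real function $\gamma$ of type ql within $\varepsilon$ of $\ell f$. By Lemma 1.2,

$$\ell f(x)\le\gamma(x)+\varepsilon\le\max_A\gamma+\varepsilon\le\max_A\ell f+2\varepsilon.$$

Now use (1.2). □

**Remark 2.6.** The constant $1$ for real functions and the constant $2$ in Corollary 2.5 are optimal already in the Euclidean plane. Let $v_1,v_2,v_3$ be unit vectors with sum zero, let $b(u)=\max\{0,1-5\|u\|\}$ and put

$$\psi(u)=-1+b(u)-\sum_{i=1}^3b(u-v_i).$$

Then $-2\le\psi\le0$. The set $\{\psi>-1\}$ is the open disc of radius $1/5$ about $0$, and $\{\psi<-1\}$ is the union of the three such discs about the $v_i$. A segment with both endpoints in one of these two sets misses the other. Hence $\psi$ is of type $1$-ql.

We have $\psi(0)=0$ and $\psi(v_i)=-2$, so equality occurs in Corollary 2.5. Every real function $\gamma$ of type ql satisfies $\gamma(0)\le\max_i\gamma(v_i)$, and so $\sup|\psi-\gamma|\ge1$.

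**Remark 2.7.** For $\varepsilon=0$, Theorem 2.1 says that each section $\eta(\cdot,x)$ of a kernel allowed in [8] is affine or takes its values in a line. This explains the one-dimensional nature of the examples in [8, Remark 2.3].

We now show that Theorem 2.1 depends on the domain being a whole space.

**Theorem 2.8.** *Let $D$ be a nonempty closed convex subset of a Banach space, and let $W$ be a Banach space of dimension at least two. The following are equivalent:*

(i) *there is a constant $C$ such that, for every $\varepsilon\ge0$, each operator $D\to W$ of type $\varepsilon$-ql is within $C\varepsilon$ of one of type ql;*

(ii) *$D$ is an affine subspace or is contained in a line.*

**Proof.** For an affine subspace, (i) follows from Theorem 2.1. If $D$ lies in a line, compose the given operator with the nearest-point retraction of that line onto $D$. The retraction is of type ql, so Theorem 2.1 applies to the composition, and we restrict the result to $D$.

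Suppose now that (i) holds and (ii) fails. Using a bounded projection onto a plane, we may assume that $W$ is the Euclidean plane.

Separating $D$ from a point of its affine hull gives an affine function $m$ which is nonconstant on $D$ and satisfies $m\ge1$ there. Choose a nondegenerate triangle $\Delta\subset D$ on which $m$ is nonconstant, and an affine function $k$ such that $(k,m)$ is injective on $\Delta$. The map $\pi=(k/m,1/m)$ sends each segment $[x,y]\subset D$ onto $[\pi(x),\pi(y)]$, and its second coordinate is bounded. It maps $\Delta$ bijectively onto a nondegenerate triangle, and the inverse of this bijection is of type ql. After a translation and a dilation of the target, we may assume that, for some $N$,

$$S:=[-3,3]^2\subset\pi(\Delta),\qquad\pi(D)\subset\mathbb R\times[-N,N].$$

For $\delta>0$ put

$$\varphi(s)=s+\delta\max\{s,0\},\qquad\Phi_\delta(s,t)=(\varphi(s),\delta t).$$

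Let $(s_\theta,t_\theta)$, $0\le\theta\le1$, be an affinely parametrised segment in the strip $\mathbb R\times[-N,N]$. If $s_0=s_1$, then $\Phi_\delta$ is affine on it. Otherwise $\varphi(s_\theta)=(1-\theta')\varphi(s_0)+\theta'\varphi(s_1)$ for some $\theta'\in[0,1]$. The difference quotients of $\varphi$ lie in $[1,1+\delta]$, so $|\theta'-\theta|\le\delta$. Hence $\Phi_\delta$ is of type $2N\delta^2$-ql on the strip, and so is $\Phi_\delta\circ\pi$ on $D$.

By (i), $\Phi_\delta\circ\pi$ is within $O(\delta^2)$ of an operator of type ql. Compose that operator with $(\pi|_\Delta)^{-1}$ and divide its second coordinate by $\delta$. We obtain an operator $G_\delta:S\to\mathbb R^2$ of type ql with

$$G_\delta(s,t)=\big(\varphi(s)+O(\delta^2),\ t+O(\delta)\big). \tag{2.8}$$

Consider the following points of $S$:

$$a=(-3,0),\quad c=(-1,0),\quad b=(0,0),\quad d=(3,0),$$
$$v=(-1,3),\quad p=(-\tfrac53,2),\quad q=(-\tfrac12,\tfrac32),\quad o=(-1,\tfrac65).$$

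In the triangle $abv$, the cevians $aq$, $bp$ and $vc$ meet at $o$, and the line $pq$ meets the line $ab$ at $d$. The operator $G_\delta$ preserves collinearity and tends to the identity as $\delta\to0$. For small $\delta$ the images, denoted by primes, therefore form a nondegenerate configuration of the same kind. The theorems of Ceva and Menelaus give

$$\frac{\|c'-a'\|}{\|b'-c'\|}=\frac{\|d'-a'\|}{\|d'-b'\|}.$$

These four points are collinear, so both ratios can be computed from first coordinates. By (2.8), the left side is $2+O(\delta^2)$ and the right side is $2-\delta+O(\delta^2)$. This is a contradiction. □

## 3. An existence result

We return to problem (1.1). For bounded $T$, the next theorem contains [8, Theorem 2.1] as the case $\varepsilon=0$. The proof follows the scheme used there, with Corollary 2.5 in place of Lemma 1.2.

**Theorem 3.1.** *Let $X$, $K$, $T$, $\eta$ and $F$ be as in (1.1). Let $\varepsilon,M\ge0$ and put $\kappa=2\varepsilon M$. Assume that:*

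(A1) *for each $x\in K$, the operator $\eta(\cdot,x)$ is of type $\varepsilon$-ql on $X$;*

(A2) *$\|x^*\|\le M$ and $\langle x^*,\eta(x,x)\rangle\ge0$ for all $x\in K$ and $x^*\in T(x)$;*

(A3) *for each finite $A\subset K$, the restriction of $T$ to $\operatorname{co}A$ is upper semicontinuous into the weak\* topology;*

(A4) *for each finite $A\subset K$ and $x,z\in\operatorname{co}A$, there is $z'\in\operatorname{co}A$ such that $\eta(z',x_n)\to\eta(z,x)$ in norm whenever $x_n\to x$ in $\operatorname{co}A$;*

(A5) *if $x,y\in K$ and a net $(x_i)$ in $K$ converges weakly to $x$, with $F(x_i,z)\ge-\kappa$ for all $i$ and all $z\in[x,y]$, then $F(x,y)\ge-\kappa$;*

(A6) *there are nonempty weakly compact sets $B,D\subset K$, with $B$ convex, such that each $x\in K\setminus D$ satisfies $F(x,z)<-\kappa$ for some $z\in\operatorname{co}(B\cup\{x\})$.*

*Then there is $x\in K$ such that $F(x,y)\ge-2\varepsilon M$ for all $y\in K$.*

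**Proof.** Put $\Gamma(z)=\{x\in K\mid F(x,z)\ge-\kappa\}$. We verify the conditions of Lemma 1.4 for the weak topology.

(i) Let $A\subset K$ be finite, $x\in\operatorname{co}A$ and $x^*\in T(x)$. By (A1), (A2) and Corollary 2.5,

$$0\le\langle x^*,\eta(x,x)\rangle\le\max_{z\in A}\langle x^*,\eta(z,x)\rangle+2\varepsilon M.$$

So $x\in\Gamma(z)$ for some $z\in A$.

(ii) Let $x,z\in\operatorname{co}A$ with $F(x,z)<-\kappa$, and take $z'$ from (A4). If $x_n\to x$ in $\operatorname{co}A$, then

$$F(x_n,z')\le\sup_{x^*\in T(x_n)}\langle x^*,\eta(z,x)\rangle+M\|\eta(z',x_n)-\eta(z,x)\|.$$

By (A3) and (A4), $\limsup_nF(x_n,z')\le F(x,z)<-\kappa$. The weak and norm topologies agree on the compact set $\operatorname{co}A$, so $x$ is not in the closure of $\Gamma(z')\cap\operatorname{co}A$.

(iii) Let $u\in[x,y]$ belong to the weak closure of $\bigcap_{z\in[x,y]}\Gamma(z)$. For each $z\in[x,y]$ we have $[u,z]\subset[x,y]$, so (A5) gives $u\in\Gamma(z)$.

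(iv) This is (A6).

Any point of $\bigcap_{z\in K}\Gamma(z)$ has the required property. □

**Remark 3.2.** Hypothesis (A5) is the segmentary closedness of [8], taken at the level $-\kappa$. It holds, for example, if each $F(\cdot,y)$ is weakly upper semicontinuous. Hypothesis (A6) holds if $K$ is weakly compact.

The error $2\varepsilon M$ cannot be reduced. Let $K$ be the closed Euclidean unit disc, $e$ a unit vector, $T(x)=\{e\}$ and $\eta(y,x)=\psi(y-x)e$, with $\psi$ from Remark 2.6. All the hypotheses hold with $\varepsilon=M=1$. For each $x\in K$, some $v_i$ satisfies $\langle x,v_i\rangle\le-\|x\|/2$, and then $x+v_i\in K$. Hence $\min_{y\in K}F(x,y)=-2$ for every $x\in K$.

**Remark 3.3.** If (A1) is required only on $K$, no dimension-free bound exists. To see this we use the entropy, a standard example in the theory of approximately affine functions (compare [3, 10]). Let $K$ be the probability simplex in Euclidean $\mathbb R^n$, let $H(x)=-\sum_ix_i\log x_i$, and let $e$ be a unit vector. For $x,y\in K$ put

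$$T(x)=\{e\},\qquad\eta(y,x)=\big(H(y)-H(x)+n\langle x,y-x\rangle\big)e.$$

On every segment, $H$ differs from its affine interpolant by at most $\log2$. So $\eta(\cdot,x)$ is of type $\varepsilon$-ql on $K$ with $\varepsilon=\log2$, and (A2)–(A6) hold with $M=1$.

Given $x\in K$, let $y$ be the vertex corresponding to a smallest coordinate of $x$. Since $\log n-H(x)=\sum_ix_i\log(nx_i)\le n\|x\|^2-1$, we get

$$F(x,y)\le-H(x)+1-n\|x\|^2\le-\log n=-\varepsilon\log_2n.$$
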